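# Improving on the factor 2 in multi-step Set Membership prediction is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milanese and Novara gave Set Membership predictors for nonlinear time series whose worst case error is at most twice the optimal one. This paper shows that, for multi-step prediction, the factor 2 is the exact limit of polynomial time computation unless P = NP. Fix a regression order $n$ and a rational gradient bound $\gamma$ with $n\gamma^2>1$. The input is one noise free record of length $T$, consistent with a gradient bound smaller than $\gamma$, and a horizon $k\le T$. Iterating the central one-step predictor attains the factor 2, up to rounding. We prove that attaining the factor $2-T^{-1/14}$ is NP-hard, already for first order scalar systems. For records in $[-2,2]$, it is also NP-hard to tell whether the optimal error is at most $T^{-1/4}$ or at least a positive constant. For this last problem the threshold $n\gamma^2=1$ is sharp: below it, the optimal error can be computed to any fixed absolute accuracy in $O(T)$ operations.

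## 1 Introduction

Predictive control and safety analysis need forecasts over many steps, together with guaranteed error bounds. Consider the autoregression

$$y_{t+1}=f_o(w_t),\qquad w_t=[y_t\ \dots\ y_{t-n+1}],\tag{1}$$

where $f_o$ is unknown and its gradient has Euclidean norm at most $\gamma$. In the Set Membership (SM) approach of Milanese and Novara [1, 2, 3], a prediction of $y_{T+k}$ is judged by its largest error over all systems consistent with the data. The smallest achievable error is denoted here by $r_k$, and a predictor with error at most $2r_k$ is called almost optimal.

Two almost optimal one-step predictors are derived in [1], where exact optimality is described as apparently difficult. For longer horizons, [1] suggests fitting a separate $k$-step model, and offers no guarantee for the alternative of iterating the one-step predictor. A standard argument shows that iteration is in fact almost optimal (Theorem 1). The question is then whether any efficient method has a better guarantee.

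We prove that none has, unless P = NP. For every fixed $n$ and rational $\gamma$ with $n\gamma^2>1$, and with the horizon $k\le T$ part of the input, an error of at most $(2-T^{-1/14})r_k$ is NP-hard to achieve (Theorem 2). The number $r_k$ itself is NP-hard to estimate within a fixed fraction of the range of the data, while for $n\gamma^2<1$ such an estimate is easy (Theorem 3). The hard instances are single exact trajectories, without noise or exogenous inputs.

The factor 2 for interpolatory algorithms is classical in Information Based Complexity [4]. Data driven reachability methods compute outer bounds on the future states of unknown Lipschitz systems [5, 6], and lower bounds on the number of samples needed to recover a reachable set are given in [7]. These results do not address the cost of extracting the tightest bound from given data. Many NP-hardness results in control let the dimension grow [8]. Known maps of low dimension can simulate computations [9], but such a map is easy to iterate $k\le T$ times. The closest mechanism we know of is the hardness of robust Markov decision problems with non-rectangular uncertainty [10], where one unknown parameter acts in several states. There the uncertainty set can be designed freely. Here it is dictated by one gradient bound and one orbit. We know of no earlier hardness result for this prediction problem.

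The paper has the following structure. Section 2 formulates the problem and gives the upper bound. Section 3 builds a time series from a Boolean formula. Section 4 derives the lower bounds and discusses their scope.

## 2 Multi-step Set Membership prediction and optimality

Let $\mathcal F\doteq\{f\in C^1(\mathbb R^n):\|f'(w)\|\le\gamma\ \ \forall w\}$. A record $y_1,\dots,y_T$ with $T>n$ is available. This is the setting of [1] with no inputs and zero noise bounds, so lower bounds proved here also apply to the general setting.

**Definition 1.** *The Feasible Systems Set is*
$$FSS^T\doteq\{f\in\mathcal F: f(w_t)=y_{t+1},\ t=n,\dots,T-1\}.$$
*The record is admissible if some $f\in FSS^T$ has $\sup\|f'\|<\gamma$.*

Admissibility means that $\gamma$ lies strictly inside the validated region of [1]. Each $f\in FSS^T$ continues the record through (1). Let $\underline y_k$ and $\overline y_k$ be the infimum and supremum of the resulting values $y_{T+k}$.

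**Definition 2.** *The worst case error of a prediction $\hat y$, and its minimum over $\hat y$, are*
$$WPE_k(\hat y)\doteq\max(\overline y_k-\hat y,\ \hat y-\underline y_k),\qquad r_k\doteq\tfrac12(\overline y_k-\underline y_k).$$

The central estimate of [1, 2] is $f_c=\frac12(\overline f+\underline f)$, where
$$\overline f(w)=\min_{n\le t<T}\big(y_{t+1}+\gamma\|w-w_t\|\big),\qquad \underline f(w)=\max_{n\le t<T}\big(y_{t+1}-\gamma\|w-w_t\|\big).$$

We say that a finite sequence has *rate* $\lambda$ if $|y_{t+1}-y_{s+1}|\le\lambda|y_t-y_s|$ whenever these terms exist. Define the increasing function
$$\Gamma(\lambda)\doteq\Big(\sum_{l=1}^n\lambda^{-2l}\Big)^{-1/2}.$$

**Lemma 1.**

*i) A record of rate $\lambda$, with $\Gamma(\lambda)<\gamma$, is admissible.*

*ii) If a $\gamma$-Lipschitz function interpolates an admissible record, the value $y_{T+k}$ that it generates lies in $[\underline y_k,\overline y_k]$.*

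**Proof.** Let $g$ have Lipschitz constant below $\gamma$. Mollify $g$, and restore its values at the finitely many data points by adding small multiples of fixed bump functions. This shows that $g$ is a uniform limit of $C^1$ functions with the same values at the data and with gradient bound below $\gamma$.

For i), the rate condition gives $|y_{t+1-l}-y_{s+1-l}|\ge\lambda^{-l}|y_{t+1}-y_{s+1}|$. Hence $|y_{t+1}-y_{s+1}|\le\Gamma(\lambda)\|w_t-w_s\|$. The data then have a $\Gamma(\lambda)$-Lipschitz extension [11], to which the first observation applies.

For ii), let $g$ be the given function and $f$ the function in the definition of admissibility. The first observation applies to $(1-s)g+sf$ for $0<s<1$. So $g$ is a locally uniform limit of elements of $FSS^T$, and the generated values converge. ■

**Theorem 1.** *For every admissible record and every $k$, the prediction $\hat y$ obtained by iterating $f_c$ satisfies $WPE_k(\hat y)\le 2r_k$.*

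**Proof.** The function $f_c$ is $\gamma$-Lipschitz and interpolates the record. By Lemma 1, $\hat y\in[\underline y_k,\overline y_k]$. ■

This is the usual argument for interpolatory algorithms [4]. Rounding errors grow by at most a constant factor per step. Thus, for rational data and $k\le T$, a prediction with $WPE_k\le2r_k+2^{-T}$ is computable in polynomial time.

## 3 Construction of hard time series

Fix $n$ and a rational $\gamma$ with $n\gamma^2>1$. Constants in $O(\cdot)$ depend only on $n$ and $\gamma$. Let $\Phi$ be a 3-CNF formula, assumed sufficiently large in terms of $n$ and $\gamma$.

We first encode $\Phi$ in a finite table of values of a scalar map with a large Lipschitz constant. We then arrange the table into one orbit. Finally, we slow the orbit down so that it meets the prescribed $n$ and $\gamma$.

### 3.1 Encoding a formula in a table

Call the literal occurrences and the clauses of $\Phi$ *nodes*. Join any two occurrences of complementary literals by a *conflict link*. Join each occurrence to its clause by an *incidence link*. As in Karp's reduction [12], $\Phi$ is satisfiable exactly when one occurrence can be chosen in each clause with no two chosen occurrences in conflict.

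List the links, conflict links first, and let $\ell$ be twice their number plus one. We form a list of steps $0,\dots,L-1$ of four kinds: *gates*, *reads*, *tests* and *holds*. A test carries a set of accepted values. A gate carries one of the functions
$$W(h)=h,\qquad P(h)=\max(h,0),\qquad N(h)=\max(-h,0).$$

Step 0 is a test accepting $\{1\}$. Each node then contributes the following *segment*:

1. A gate $P$.
2. Two steps for each link, in the listed order. If the node is not an end of the link, both are gates $W$. Otherwise the first is a read, and the second is a gate $N$ for a conflict link or a gate $W$ for an incidence link.
3. A sequence of $8\ell$ tests. The first accepts $\{2,-1\}$ for an occurrence and $\{-1\}$ for a clause. The others accept $\{1\}$.

After the last segment comes one more gate $P$, numbered $L_1-1$. It is followed by $8(\ell+1)$ holds, so that $L=L_1+8(\ell+1)$.

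The idea is that the future trajectory passes close to a known one, and the sign of its deviation stores a bit. The two reads of a link fall at opposite ends of the same gap in the data. Changing sign uses up some of the Lipschitz slack of that gap, so the two reads compete although they occur at distant times.

**Parameters.** Since $\Gamma(1)=n^{-1/2}<\gamma$, there is $\lambda_*>1$ with $\Gamma(\lambda_*)=\gamma$. Fix a rational $\mu\in(1,\lambda_*)$. Let $b=2^J\ge8$ be the least power of two with $\mu^{b/8}\ge100L$, and put $\zeta=\lceil\lambda_*\rceil^{-b(2\ell+4)}$. By bisection, find a rational $\lambda$ with
$$\lambda(1+2\zeta)\le\lambda_*\le\lambda(1+3\zeta).$$
Set $K=\lambda^{b/8}$, $\Lambda=\lambda^b=K^8$ and $D=L+2$. Then $\lambda>(\mu+\lambda_*)/2$, $b=O(\log L)$ and $100L\le K\le L^{O(1)}$.

Define scales by $A_0=K\Lambda^{-\ell-2}$ and
$$A_{i+1}=\begin{cases}\Lambda A_i&\text{if step $i$ is a gate or a read,}\\ A_i/K&\text{if step $i$ is a test or a hold.}\end{cases}$$
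Every segment starts at scale $\Lambda^{-\ell-2}$, so the two reads of a link have equal scales. Also
$$\Lambda^2\zeta\le\Lambda^{-2\ell-2}\le A_i\le\Lambda^{-2},\qquad A_{L_1}=K^{L_1-L}.\tag{2}$$

For $0\le i\le L$ we use the local coordinate $\xi_i(h)=c_i+\sigma_iA_ih$. We take $c_i=i$ and $\sigma_i=1$, with the following exceptions. If $i<j$ are the two reads of a link, then
$$c_j=i+\frac{j-i+aA_{i+1}}{\Lambda},\qquad\sigma_j=\sigma_{j+1}=-1,$$
where $a=6$ for a conflict link and $a=2$ for an incidence link. Substitution gives
$$\big[\xi_{j+1}(g')-\xi_{i+1}(h')\big]-\Lambda\big[\xi_j(g)-\xi_i(h)\big]=A_{i+1}\big[(h-h')+(g-g')-a\big].\tag{3}$$
Both brackets on the left are positive when the four arguments lie in $[-4,4]$. We call $h-h'$ and $g-g'$ the *drops* at the two reads.

**The table.** Let $G$ be the set of multiples of $K^{-10}$ in $[-5,5]$. Each step $i$ has a finite set $Z_i$, on which a map $F$ is defined.

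- For a read, $Z_i=\{c_i\}$ and $F=c_{i+1}$.
- For a test, $Z_i$ consists of the points $\xi_i(h)$ with $h\in G$ at distance at least $3K^{-9}$ from the accepted values, and $F=c_{i+1}$.
- For a hold, $Z_i$ consists of the points $\xi_i(h)$ with $h\in G$ and $|h|\le1/2$, and $F=c_{i+1}$.
- For a gate $\varphi$, $Z_i$ consists of the points $\xi_i(h)$ with $h\in G$ and $\varphi(h)=0$, together with the one or two points $\xi_i(h)$ for which $\xi_{i+1}(\varphi(h))=\pm D$. The latter are called *rails*. In both cases $F(\xi_i(h))=\xi_{i+1}(\varphi(h))$.

Let $Z=\bigcup_iZ_i\cup\{c_L,-D\}$, with $F(c_L)=F(-D)=D$. For $i<L$ we always have $c_i\in Z_i$ and $F(c_i)=c_{i+1}$. Every $F$-orbit reaches $D$ within $L+1$ steps.

A rail has $|h|\ge2\Lambda^2$ and lies within $2D/\Lambda$ of $c_i$. Thus each $Z_i$ lies within $1/4$ of an integer, called its *site*. Two steps share a site only if they are the two reads of a link.

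**Definition 3.** *A sequence $x_0,\dots,x_m$ with $m\le L$ is a run if $x_0=\xi_0(1)$ and*
$$|x_{i+1}-F(z)|\le\Lambda|x_i-z|+A_{i+1}/K\qquad(i<m,\ z\in Z_i),\tag{4}$$
$$|x_{j+1}-x_{i+1}|\le\Lambda|x_j-x_i|+A_{i+1}/K\qquad(i<j<m\text{ the reads of a link}).\tag{5}$$

Write $x_i=\xi_i(h_i)$. Let $L_*=L_1$ if $\Phi$ is satisfiable, and $L_*=L$ otherwise.

**Lemma 2.** *Let $x_0,\dots,x_m$ be a run with $m\le L_*$.*

*i) If $m<L_*$, some $z\in Z_m$ has $F(z)=c_{m+1}$ and $\Lambda|x_m-z|\le4A_{m+1}$.*

*ii) If $m=L_1$, then $h_m\ge-2/K$.*

*iii) If $\Phi$ is unsatisfiable and $m\ge L_1$, then $|h_m|\le3/K$.*

**Proof.** Consider one step with $|h_i|\le4$. At a gate or a read, (4) with $z=c_i$ gives
$$|h_{i+1}|\le|h_i|+1/K.\tag{6}$$
At a gate $\varphi$ we also have
$$|h_{i+1}-\varphi(h_i)|\le2/K.\tag{7}$$
Indeed, if $\varphi(h_i)=0$, apply (4) to the nearest zero of $\varphi$ in $G$. Otherwise $h_i$ lies between 0 and a rail, on an interval where $\varphi$ is an isometry. Applying (4) at its two ends bounds $h_{i+1}$ from both sides.

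At a test, some $z\in Z_i$ satisfies $\Lambda|x_i-z|\le(3+1/K)A_{i+1}$, so $|h_{i+1}|\le3+2/K$. Say that the test *fails* if $h_i$ is farther than $1/K$ from every accepted value. In that case some $z\in Z_i$ satisfies $\Lambda|x_i-z|\le A_{i+1}/K$, so $|h_{i+1}|\le2/K$. These last two bounds also apply at a hold with $|h_i|\le1/4$.

At most $\ell$ gates and reads occur consecutively, and $(\ell+2)/K\le1/100$. Hence $|h_i|\le4$ for $i\le\min(m,L_1)$. This proves i) for $m<L_1$, and ii) follows from (7).

After a failed test, $|h_i|$ stays below $1/4$ and all later tests fail. It follows that $|h_i|\le3/K$ for $i\ge L_1$. To prove iii) and the rest of i), it is therefore enough to show that $\Phi$ is satisfiable if a run reaches $L_1$ with no failed test.

Consider a segment of such a run. Its first test is entered within $1/K$ of some $v\in\{2,-1\}$. By (6), $|h_i|\ge|v|-1/10$ from the start of the segment up to that test. By (7), the gates $P$ and $N$ have positive output, $N$ has negative input, and $W$ preserves the sign. Thus each conflict read changes the sign from positive to negative, with drop at least $2|v|-1/5$. Moreover, the sign is positive when the incidence links begin.

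By (3) and (5), the two drops of a link sum to at most $a+1/K$.

A clause segment has $v=-1$, so one of its incidence reads changes the sign from positive to negative, with drop at least $1.8$. Choose the occurrence at the other end of that link. This occurrence enters its only incidence read with positive sign. It cannot leave with negative sign, because $3.6>2+1/K$. Hence it has $v=2$. Two chosen occurrences cannot be in conflict, since the drops of their link would sum to at least $7.6>6+1/K$. So $\Phi$ is satisfiable. ■

**Lemma 3.** *Let $x_0=\xi_0(1)$.*

*i) The extension of $F$ by $F(x_0)=c_1$ is $\Lambda$-Lipschitz.*

*ii) If $\Phi$ is satisfiable, there are $x_1,\dots,x_L$, with $x_{L_1}=\xi_{L_1}(1)$, $x_L=K^5$ and $|x_i|\le D$ for $i<L$, such that the extension of $F$ by $F(x_i)=x_{i+1}$, $0\le i<L$, is $\Lambda$-Lipschitz.*

*In both cases, distinct points of the domain are at least $\zeta$ apart.*

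**Proof.** For ii), choose one occurrence in each clause, without conflicts. Define $h_i$ for $i\le L_1$ by the following rules.

- The test just before the segment of a chosen occurrence outputs 2. All other tests output 1.
- A gate applies its function.
- A read changes $h$ to $-h$ in three cases: at a conflict link, at the incidence read of an unchosen occurrence, and at the read of a clause that is linked to its chosen occurrence. Otherwise it leaves $h$ unchanged.

Every test is then entered at an accepted value, and all drops are nonnegative. The drops sum to at most $4+2$ on a conflict link, and to exactly 2 on an incidence link. For $L_1\le i<L$ put $x_i=c_i+K^{i-L}$, which agrees with $h_{L_1}=1$ by (2).

We check the Lipschitz condition site by site.

- At a gate, all pairs lie on the rescaled graph of the 1-Lipschitz function $\varphi$.
- At a test, $\Lambda|x_i-z|\ge3A_{i+1}\ge|x_{i+1}-c_{i+1}|$ for all $z\in Z_i$.
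- At a hold, $|x_i-z|\ge K^{i-L}/2$ for all $z\in Z_i$, while $|x_{i+1}-c_{i+1}|\le K^6K^{i-L}$.
- At a link, the slope between $x_i$ and $c_i$ is $\pm\Lambda$, and likewise for $j$. For one point from each read, the condition follows from (3), where $c_i$ and $c_j$ have drop zero.

Points at different sites are at least $1/2$ apart, and their images differ by at most $2K^5\le\Lambda/2$. The same holds for pairs involving $c_L$ or $-D$. This proves ii).

The checks for pairs in $Z$ do not use satisfiability. They also give i), where the map is constant on site 0. Finally, distinct points are at least $K^{-10}\min_iA_i\ge\zeta$ apart. ■

### 3.2 Arranging the table into one orbit

An exact orbit cannot visit a point twice without becoming periodic. We therefore traverse each $F$-orbit with its own small offset. Afterwards the offset is magnified until it can select the next starting point.

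Write $Z=\{z_1,\dots,z_M\}$ with $z_1=c_0$. Then $K^{10}\le M\le11LK^{10}\le K^{11}/9$. Let $I=O(\ell)$ be the least integer with $K^4\Lambda^{-I}\le\zeta^2/3$, and put $\epsilon=K\Lambda^{-I-1}$. Thus $M\epsilon\le\zeta^2/3$. For $p=1,\dots,M$, *pass $p$* is the sequence
$$z_p+p\epsilon,\quad F(z_p)+p\epsilon,\quad\dots,\quad D+p\epsilon,$$
followed by the terms $D+j+\Lambda^jp\epsilon$ for $j=1,\dots,I$.

Let $X_1,\dots,X_Q$ consist of all the passes in order, followed by $X_Q=\xi_0(1)$. Then $|X_q|\le K^4$ and $K^{10}\le Q\le K^{12}$.

We consider two continuations of this sequence. The *idle continuation* is $c_1+p\epsilon,\dots,c_L+p\epsilon,D+p\epsilon$, where $z_p=c_1$. If $\Phi$ is satisfiable, the *successful continuation* is the sequence $x_1,\dots,x_L$ of Lemma 3.

**Lemma 4.** *The sequence $X_1,\dots,X_Q$, followed by either continuation, has rate $\Lambda(1+\zeta)$.*

**Proof.** Consider two terms that have successors. Suppose first that both come from the domain of the extended map of Lemma 3. If they come from the same point, their distance is preserved. If they come from points at distance $d\ge\zeta$, the ratio of distances is at most
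$$\frac{\Lambda d+\zeta^2/3}{d-\zeta^2/3}\le\Lambda(1+\zeta).$$

For two terms $D+j+\Lambda^jp\epsilon$ with the same $j\in\{0,\dots,I-1\}$, the ratio is $\Lambda$. For $j=I$ the terms are at least $K/\Lambda$ apart, and their successors differ by at most $2D\le K$. Any other two terms are at least $1/2$ apart, and their successors differ by at most $2K^5$. ■

### 3.3 Passing to the prescribed order and gradient bound

Each term is now spread over a block of $b$ time steps. The position inside a block is marked by a binary counter. This is a finite version of the adding machine familiar from period doubling [13].

Let $\rho>0$ be a rational constant, sufficiently small in terms of $\mu$ and $\lambda_*$. The constants in $O(\rho)$ below are absolute. Let $\chi_l(t)$ be $1$ or $-1$ according as the binary digit of $t$ of weight $2^l$ is 0 or 1. Put
$$C_t=\sum_{l=0}^{J-1}\rho^{2l}\chi_l(t),\qquad\kappa=\rho^{2J}K^{-5}.$$
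*Block $q$* is the set of times $(q-1)b<t\le qb$. On it we use the change of variable
$$y_t=C_t+\kappa\lambda^{t-qb}u_t.\tag{8}$$

**The record associated with $\Phi$ is given by $u_t=X_q$ on block $q$, for $q=1,\dots,Q$.** Its length $T=Qb$ satisfies $K^{10}\le T\le K^{13}$. Its entries are rational, lie in $[-2,2]$, and are computable from $\Phi$ in polynomial time.

Let $d_0$ be a fixed integer with $\mu^{-2^{d_0}}\le\rho$. Put $t_0=T+Lb$ and $R_t=\rho^{2J}\mu^{t-t_0}$, and let $t_1$ be the last time with $R_{t_1}\le\rho^{2d_0}$. For large $\Phi$ we have $t_0<t_1\le t_0+b$, since $t_1-t_0$ is of order $J=\log_2b$. We shall use the two horizons
$$k_1=L_1b,\qquad k_2=t_1-T,$$
both of which are at most $T$.

**Lemma 5.** *The record is admissible. If $\Phi$ is satisfiable, then:*

*i) some feasible system generates $u_{T+k_1}=\xi_{L_1}(1)$;*

*ii) $r_{k_2}\ge c_*\doteq\rho^{2d_0}/(3\mu)$.*

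**Proof.** Extend the record by either continuation, again using one block per term. For $s<t$, let $2^d$ be the largest power of two dividing $t-s$. The pair $(s+1,t+1)$ has the same $d$. Put $g=2\rho^{2d}$ if $d<J$, and $g=0$ otherwise. The lowest digit in which $s$ and $t$ differ has weight $2^d$, so
$$C_t-C_s=g\,\chi_d(t)\,(1+O(\rho)).\tag{9}$$

All deviations $|y_t-C_t|$ are at most $\rho^{2J}$. If $d<J$, then $|y_t-y_s|=g(1+O(\rho))$, so one time step multiplies this distance by $1+O(\rho)\le\lambda$. If $d\ge J$, the two times have the same position in their blocks. The factor is then $\lambda$ inside a block. At the end of a block it is at most $\lambda^{1-b}\Lambda(1+\zeta)$, by Lemma 4.

The extended sequence thus has rate $\lambda(1+\zeta)<\lambda_*$. Lemma 1 gives admissibility and i). The idle continuation also gives a feasible value of $y_{t_1}$ within $\kappa(D+1)\le K^{-4}$ of $C_{t_1}$.

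The successful continuation ends at $y_{t_0}=C_{t_0}+R_{t_0}$. Prolong it by
$$y_t=C_t+R_t\chi_l(t)\quad(t_0<t\le t_1),\qquad\text{where $l$ is defined by }\rho^{2l+1}\le R_t<\rho^{2l-1}.$$
We claim that
$$|y_t-y_s|=(g+R_t)(1+O(\rho))\qquad(s<t,\ \ t_0\le t\le t_1).\tag{10}$$

First, $|y_s-C_s|\le R_t\max(\mu^{s-t},1/K)$. If $d\ge d_0$, this is at most $\rho R_t$. If $d<d_0$, it is at most $R_t\le\rho g$. So this term is absorbed in the error in (10).

Next, compare (9) with $y_t-C_t$. If $d=l<J$, they have the same sign. In all other cases, including $t=t_0$ where $l=J$, the smaller of $g$ and $R_t$ is at most $2\rho$ times the larger. This proves (10).

By (10), the new pairs have ratio at most $\mu(1+O(\rho))\le\lambda$. Lemma 1 therefore gives a feasible value of $y_{t_1}$ at distance $R_{t_1}>3c_*$ from $C_{t_1}$. Together with the idle value, this proves ii). ■

It remains to control every feasible system. For $n\ge2$ such a system could try to store extra information in the lagged values. The next lemma shows that this information decays within one block.

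**Lemma 6.** *Continue the record by any $f\in FSS^T$, and define $u_t$ by (8). Let $x_i=u_{T+ib}$, and let $\omega_i$ be the oscillation (maximum minus minimum) of the last $n$ values of $u_t$ in block $Q+i$. Then $x_0,\dots,x_{L_*}$ is a run, and $\omega_i\le K^{-14}A_i$ for $i\le L_*$.*

**Proof.** The weights $\pi_l=\Gamma(\lambda)^2\lambda^{-2l}$, $l=1,\dots,n$, sum to one. Also $\gamma/\Gamma(\lambda)=1+O(\zeta)$. For two blocks $q,q'\ge1$, put
$$e_j=\frac{y_{qb+j}-y_{q'b+j}}{\kappa\lambda^{j-b}},\qquad-n<j\le b.$$
The gradient bound gives
$$e_j^2\le(1+O(\zeta))\sum_{l=1}^n\pi_le_{j-l}^2,\qquad1\le j\le b.\tag{11}$$
By (8), $e_j$ equals $u_{qb+j}-u_{q'b+j}$ for $j\ge1$, and $\Lambda$ times this difference for $j\le0$. Hence
$$\max_{1\le j\le b}|u_{qb+j}-u_{q'b+j}|\le\Lambda(1+O(b\zeta))\max_{-n<j\le0}|u_{qb+j}-u_{q'b+j}|.\tag{12}$$

We argue by induction, starting from $x_0=\xi_0(1)$ and $\omega_0=0$. Suppose the claims hold up to some $m<L_*$.

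*The run conditions.* For each $z\in Z_m$, the record contains two consecutive blocks with constant values within $\zeta$ of $z$ and of $F(z)$. By Lemma 2 i), $|x_m-z|\le1$. So (12) shows that every $u_t$ in block $Q+m+1$ satisfies
$$|u_t-F(z)|\le\Lambda|x_m-z|+O(\Lambda\omega_m+\Lambda b\zeta)\le\Lambda|x_m-z|+O(K^{-5})A_{m+1}.\tag{13}$$
Here we used (2), $b\le K$ and $A_m\le KA_{m+1}$. This gives (4). If $m$ is the second read of a link whose first read is $i$, the same comparison with block $Q+i$ gives (5).

*The oscillation.* There is nothing to prove if $n=1$, so let $n\ge2$. By (13) and Lemma 2 i), all values of $u_t$ in block $Q+m+1$ are within $5A_{m+1}$ of $c_{m+1}\in[0,L]$. For $t$ beyond the first $n$ positions of this block, put
$$\bar u=\sum_l\pi_lu_{t-l},\qquad V=\sum_l\pi_l(u_{t-l}-\bar u)^2.$$
The record contains blocks with constant values $X^\pm$ within $\zeta$ of $\pm D$. Comparing with them in (11) gives
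$$(u_t-X^\pm)^2\le(1+O(\zeta))\big[(\bar u-X^\pm)^2+V\big].$$
Since $X^-+1\le\bar u\le X^+-1$, these two inequalities imply
$$|u_t-\bar u|\le V+O(\zeta D).\tag{14}$$

Let $\delta_t=u_t-u_{t-1}$ and $\beta_j=\sum_{l>j}\pi_l$. Then
$$u_t-\bar u=\sum_{j=0}^{n-1}\beta_j\delta_{t-j},\qquad\beta_0=1,\qquad\beta_{j+1}=\lambda^{-2}(\beta_j-\pi_n).$$
By the Eneström–Kakeya theorem [14], the zeros of a polynomial $\sum_{j=0}^{n-1}\beta_jz^{n-1-j}$ with positive coefficients have modulus at most $\max_j\beta_{j+1}/\beta_j$. The companion matrix $B(\lambda)$ of this polynomial therefore has spectral radius below $\lambda^{-2}$. The same holds at $\lambda_*$.

Fix a norm $\|\cdot\|_*$ in which $\|B(\lambda_*)\|_*<\lambda_*^{-2}$. By continuity, $\lambda^{-2}-\|B(\lambda)\|_*$ exceeds a positive constant when $\Phi$ is large. The vector $\Delta_t=(\delta_t,\dots,\delta_{t-n+2})$ satisfies
$$\Delta_t=B(\lambda)\Delta_{t-1}+(u_t-\bar u,0,\dots,0).$$
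Moreover, $V=O(\|\Delta_{t-1}\|_*^2)$ and $\|\Delta_{t-1}\|_*=O(A_{m+1})=O(\Lambda^{-2})$. So (14) gives
$$\|\Delta_t\|_*\le\lambda^{-2}\|\Delta_{t-1}\|_*+O(\zeta D).$$
Iterating over the last $b-n$ positions of the block and using (2), we obtain
$$\omega_{m+1}=O(\Lambda^{-2}A_{m+1}+\zeta D)=O(K^{-15})A_{m+1}\le K^{-14}A_{m+1}.$$
This completes the induction. ■

## 4 Limits of efficient prediction algorithms

In both theorems below, $n\ge1$ and the rational $\gamma>0$ are fixed. An instance consists of an admissible rational record $y_1,\dots,y_T$ in $[-2,2]$ and a horizon $k\le T$.

**Theorem 2.** *Let $n\gamma^2>1$. It is NP-hard to compute a prediction $\hat y$ with*
$$WPE_k(\hat y)\le\big(2-T^{-1/14}\big)\,r_k+2^{-T}.$$
*In particular, unless P = NP, no polynomial time algorithm guarantees $WPE_k\le\alpha r_k+2^{-T}$ for a constant $\alpha<2$.*

**Proof.** Use the record of Section 3 with $k=k_1$. By (8), $y_{T+k}$ is a known increasing affine function of $h_{L_1}$, with slope $\kappa A_{L_1}=K^{-O(\ell)}$. Express the prediction and the two extreme feasible values in this coordinate, as $\hat h$, $\underline h$ and $\overline h$. Since $T\ge K^{10}$, the tolerance $2^{-T}$ becomes at most $1/K$. Put $\alpha=2-T^{-1/14}$.

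If $\Phi$ is unsatisfiable, Lemmas 6 and 2 give $[\underline h,\overline h]\subseteq[-3/K,3/K]$. The error of $\hat h$ is at most $7/K$, so $\hat h\le10/K$.

If $\Phi$ is satisfiable, the same lemmas give $\underline h\ge-2/K$, and Lemma 5 gives $\overline h\ge1$. Since $T\le K^{13}$,
$$\hat h\ge\overline h-\frac\alpha2(\overline h-\underline h)-\frac1K\ge1-\frac\alpha2-\frac3K\ge\frac12K^{-13/14}-\frac3K>\frac{10}K.$$

Comparing $\hat h$ with $10/K$ therefore decides whether $\Phi$ is satisfiable. ■

**Theorem 3.**

*i) If $n\gamma^2>1$, there is $c_*=c_*(n,\gamma)>0$ such that it is NP-hard to distinguish $r_k\le T^{-1/4}$ from $r_k\ge c_*$.*

*ii) If $n\gamma^2<1$, then $r_k$ and the optimal prediction can be computed within any $\eta\in(0,1)$ in $T\exp\big(O(\log^2(2/\eta))\big)$ arithmetic operations.*

**Proof.** i) Use the same record with $k=k_2$. If $\Phi$ is satisfiable, then $r_k\ge c_*$ by Lemma 5.

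Suppose $\Phi$ is unsatisfiable. By Lemmas 6 and 2, for every feasible system the last $n$ values of $u_t$ in block $Q+L$ are within $A_L$ of $c_L$. Apply (12) to this block and to a block of the record with value $c_L+p\epsilon$, whose successor has value $D+p\epsilon$. It gives $|u_t|\le D+1$ throughout block $Q+L+1$. Hence $|y_{t_1}-C_{t_1}|\le\kappa(D+1)$, and $r_k\le K^{-4}\le T^{-1/4}$.

ii) This is a routine contraction argument. Every $\gamma$-Lipschitz function is $\theta$-Lipschitz in the maximum norm, with $\theta=\gamma\sqrt n<1$. So each future increment is at most $\theta$ times the largest of the previous $n$ increments. All feasible continuations are therefore bounded by a constant. They also satisfy $|y_{T+k}-y_{T+m}|\le\eta/2$ for a suitable $m=\min(k,O(\log(2/\eta)))$.

Enumerate the sequences $y_{T+1},\dots,y_{T+m}$ on a grid of mesh $\tau=(1-\theta)\eta/8$ in this bounded range. Keep those for which
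$$|y_{t+1}-y_{s+1}|\le\gamma\|w_t-w_s\|+4\tau\qquad(n\le s<t,\ \ T\le t<T+m).$$
The rounding of every feasible continuation is kept.

Conversely, given a kept sequence, define
$$g(w)=\min_{T\le t<T+m}\big(y_{t+1}+\gamma\|w-w_t\|\big),\qquad f=\min\big(\overline f,\max(\underline f,g)\big).$$
Then $f$ is $\gamma$-Lipschitz, interpolates the record, and satisfies $|f(w_t)-y_{t+1}|\le4\tau$ along the kept sequence. Its own continuation thus stays within $4\tau/(1-\theta)=\eta/2$ of that sequence. By Lemma 1 ii), the least and greatest kept values of $y_{T+m}$ are within $\eta/2$ of $\underline y_m$ and $\overline y_m$. They are therefore within $\eta$ of $\underline y_k$ and $\overline y_k$.

There are $\exp(O(\log^2(2/\eta)))$ sequences, and each is checked in $O(m(T+m))$ operations. ■

**Remark 1.** Suppose that $n\gamma^2>1$ and P ≠ NP. By Theorem 3, any polynomial time method that returns valid worst case error bounds must, on some arbitrarily long records, report a bound of at least $c_*$ although $r_k\le T^{-1/4}$. On those records the iterated central predictor has error at most $2T^{-1/4}$, and the method fails to certify this.

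**Remark 2.** For noise free data and $k=1$, the central predictor is exactly optimal [1]. The hardness above is therefore caused by the horizon, through the requirement that the same function act at every step.

**Remark 3.** The direct method of [1] applies the one-step theory to a model $y_{t+k}=f(w_t)$. Its guarantee refers to the feasible set of that model, so it does not conflict with Theorem 2. With respect to $FSS^T$ it has no finite optimality factor. For example, take $n=1$, $\gamma=2$, $k=3$ and the record $2,0,1,0$. Every feasible system gives $y_{T+3}=1$, so $r_3=0$. The direct method has only the data pair $(2,0)$ and predicts 0.

## 5 Conclusions

For every fixed order and rational gradient bound with $n\gamma^2>1$, iterating the central estimate has the best optimality factor that a polynomial time multi-step SM predictor can have, unless P = NP. Estimating the optimal error to a fixed absolute accuracy is NP-hard in this range, and takes linearly many operations when $n\gamma^2<1$.

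These are worst case results. The hard records use numbers with polynomially many digits, and they lie very close to the validation boundary. We have not determined whether the factor 2 can be improved when $\gamma$ exceeds its least validated value by a fixed proportion, or when $n\gamma^2\le1$.
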